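# Tight Bounds on Fixed-Budget Boosting of the (1+1) EA in Structured Plackett-Luce Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the (1+1) EA for Dueling Bandits with $n$ arms in the Plackett-Luce model. A Condorcet winner beats each other arm with probability at least $1/2+\delta$, where $\delta\le 1/4$. For uniformly random challengers, Brandt, Hammer, Kötzing and Sander showed that a majority vote over $O(\delta^{-2}\log n)$ duels per iteration concentrates the stationary distribution on this winner. We determine what becomes of this result when challengers come from an arbitrary symmetric, irreducible mutation operator.

Majority vote can then fail for every odd number $x\ge3$ of duels, even where a single duel succeeds. Among all memoryless rules that have a fixed budget of duels per iteration and favor neither the incumbent nor the challenger, a budget of $\Theta(\delta^{-2}\log^3 n)$ is necessary and sufficient. We also find the leading constant. The lower bound holds already for one-bit mutation on the hypercube. Finally, we give tight bounds for rules with a bias of up to $1/2$ and for operators that propose every arm with a given minimum probability.

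## 1 Introduction

Randomized search heuristics make progress by comparing search points. When comparisons are noisy, the usual remedy is to repeat them. The *Dueling Bandit* setting isolates the question of how many repetitions are needed: the search points are called arms, and the only feedback is the random winner of a duel between two arms.

Brandt et al. [4] analyze the (1+1) EA in this setting. In each iteration, an incumbent meets a uniformly random challenger, and the winner stays. Suppose that duels follow the Plackett-Luce model and that the Condorcet winner wins each duel with probability at least $1/2+\delta$. They show that a majority vote over $O(\delta^{-2}\ln n)$ duels gives this arm stationary probability $1-O(1/n)$. They propose search spaces with structure, such as neighborhoods and local operators, for future work.

In this paper, we show how far their boosting result extends to such spaces. We keep the algorithm, the duel model and the goal, and draw the challenger from a symmetric mutation operator. In Proposition 3.4 we see that majority vote can now destroy the signal. On one instance, the Condorcet winner has stationary probability at least $1-1/n$ with a single duel, but only $e^{-\Omega(nx)}$ with a best-of-$x$ vote, for every odd $x\ge3$.

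We therefore consider all rules that decide an iteration from at most $x$ duels. Like majority vote, a *fair* rule gives no advantage to the incumbent or the challenger. By Theorem 3.3, the least budget with which a fair rule guarantees stationary probability $1-\varepsilon$ on all irreducible symmetric operators is

$$\Big(\frac{2}{\pi^2}+o(1)\Big)\frac{\ln^2(n/\varepsilon)\,\ln n}{\gamma^2},\qquad \gamma=\ln\frac{1+2\delta}{1-2\delta},$$

for $\delta\le1/4$ and $1/n\le\varepsilon\le1/2$. The theorem also gives the order of the optimal budget for biased rules and for operators between the local and the uniform case.

The lower bound, in Section 4, has two steps. Sawtooth instances force the acceptance probability of a successful fair rule to be very close to a steep logistic function. A complex pole of that function then limits how well $x$ duels can approximate it. In Section 5 we construct a rule that attains this limit.

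With one duel per iteration, the algorithm is Barker's sampler [3, 7]; Fotakis et al. [6] use pairwise comparisons for perfect sampling. Schuur [12] classifies the acceptance criteria that satisfy detailed balance, and Ball et al. [2] optimize sequential sampling under Gaussian noise subject to detailed balance. We impose no balance condition and derive an approximate one from the optimization goal. Qian et al. [11] give other noise models in which resampling fails. Simulating one coin by another is known as a *Bernoulli factory*. Nacu and Peres [9] show that exponentially fast simulation corresponds to analyticity, and we borrow the idea of passing to complex arguments from this line of work. Our result needs the exact exponential rate for steep logistic functions, which to our knowledge was not known.

All our results concern the stationary distribution, not the run time. The details of the construction are in the appendix.

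## 2 Methods and Tools

We write $\sigma(t)=1/(1+e^{-t})$ for the logistic function and $\mathrm i$ for the imaginary unit. Stationary distributions are denoted by $\mu$. All implicit constants are absolute, and $n$ is always sufficiently large. Besides Hoeffding's inequality, we use three known results.

**Theorem 2.1 (Hadamard's three-lines theorem).** Let $F$ be bounded and holomorphic on the closed strip $0\le\operatorname{Im}z\le2\pi$. Then

$$|F(\mathrm i\pi)|^2\le\sup_{t\in\mathbb R}|F(t)|\cdot\sup_{t\in\mathbb R}|F(t+2\pi\mathrm i)|.$$

**Theorem 2.2 (Markov chain tree theorem, see [1]).** In a finite irreducible Markov chain, $\mu_j$ is proportional to the sum, over all spanning trees directed towards $j$, of the product of the transition probabilities on the tree's edges.

**Theorem 2.3 (Snake in the box, Evdokimov [5]).** The $d$-dimensional hypercube contains an induced path with $\Omega(2^d)$ vertices.

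## 3 Structured Queries: the (1+1) EA

We describe each arm by its fitness, the logarithm of its Plackett-Luce utility.

**Definition 3.1 (Structured Condorcet Winner Search).** Each of $n$ arms has a utility $u_i>0$ and a fitness $f(i)=\ln u_i$. Duels are independent, and $j$ beats $i$ with probability

$$\frac{u_j}{u_i+u_j}=\sigma(f(j)-f(i)).$$

The instance has *gap* $\delta$ if some arm $i^*$ beats every other arm with probability at least $1/2+\delta$. Equivalently, $f(i^*)-f(i)\ge\gamma$ for all $i\ne i^*$.

A *mutation operator* is a symmetric, irreducible stochastic matrix $Q$ on the arms. It has *floor* $q$ if $Q(i,j)\ge q$ for all $i\ne j$.

For $\delta\le1/4$ we have $4\delta\le\gamma\le5\delta$. The uniform operator of [4] has floor $1/n$, and every operator has floor $0$. *One-bit mutation* is the operator on $\{0,1\}^d$ that flips one uniformly random bit.

**Definition 3.2 (Rule).** A *rule with budget $x$* is a possibly randomized procedure that accepts or rejects a challenger. It sees only the outcomes of at most $x$ duels between challenger and incumbent. Let $A(\theta)$ be its acceptance probability when the challenger's fitness exceeds the incumbent's by $\theta\in\mathbb R$. Its *bias* is

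$$\sup_\theta|A(\theta)+A(-\theta)-1|,$$

and it is *fair* if its bias is $0$.

The bias is the largest change in an arm's chance of prevailing when the two arms swap roles. Majority vote over an odd number of duels is fair.

> **Algorithm 1:** (1+1) EA, Structured Condorcet Winner Search
>
> 1. Choose an incumbent $i$.
> 2. Repeat forever: draw $j\sim Q(i,\cdot)$, apply the rule, and set $i\leftarrow j$ if it accepts.

We may assume that a rule always plays exactly $x$ duels. Given that the challenger wins $k$ of them, the order of the outcomes is uniformly random. Hence the conditional acceptance probability $g_k$ does not depend on $\theta$, and

$$A(\theta)=\sum_{k=0}^x g_k\binom xk\frac{e^{k\theta}}{(1+e^\theta)^x},\qquad 0\le g_k\le1. \tag{1}$$

Conversely, every such sequence $(g_k)$ defines a rule.

If the bias is at most $1/2$, then $A$ is positive everywhere. The incumbent is then an irreducible Markov chain with transition probabilities $P(i,j)=Q(i,j)A(f(j)-f(i))$ for $i\neq j$. We say that the rule *succeeds on $Q$* if $\mu_{i^*}\ge1-\varepsilon$ for every instance with gap $\delta$.

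**Theorem 3.3 (Optimal number of duels).** Let $\delta\in(0,1/4]$, $\varepsilon\in[1/n,1/2]$, $q\in[0,1/n]$ and $\kappa\in[0,1/2]$. Let $x^*$ be the least budget of a rule with bias at most $\kappa$ that succeeds on all mutation operators on $n$ arms with floor $q$. The rule may depend on all five parameters. With $1/0=\infty$, put

$$L=\ln(n/\varepsilon),\qquad T=\ln\min\{n,1/\kappa\}.$$

1. We have $x^*=\Theta\big(\delta^{-2}\min\{\ln(1/q),\ T\ln^2n\}\big)$.
2. Let $q=0$. As $n\to\infty$ and $\kappa\to0$, which includes $\kappa=0$, we have uniformly in $\delta$ and $\varepsilon$
$$x^*=\Big(\frac2{\pi^2}+o(1)\Big)\frac{L^2\,T}{\gamma^2}.$$
3. For $n=2^d$, both statements for $q=0$ remain true if success is required only on one-bit mutation.

For $q=1/n$, the theorem shows that the budget in [4] has optimal order among rules with bias at most $1/2$. For one-bit mutation, a fair rule needs $\Theta(d^3/\delta^2)$ duels, and a rule with bias $1/2$ still needs $\Theta(d^2/\delta^2)$.

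Both restrictions on the rule matter. Let $\beta=\lceil L/\gamma\rceil$. Wald's sequential test [13], which plays until one arm leads by $\beta$, is fair and yields $\mu_i\propto u_i^\beta$. It has no finite budget, but uses at most $\beta^2$ duels in expectation. Requiring the challenger to win all of $\beta$ duels yields the same distribution. That rule has bias close to $1$ and accepts an equally good challenger only with probability $2^{-\beta}$.

Before proving the theorem, we show that no budget makes majority vote reliable.

**Proposition 3.4 (Majority vote can fail).** There are a mutation operator and an instance with gap $1/4$ on $n$ arms with the following property. A single duel per iteration gives $\mu_{i^*}\ge1-1/n$, while a majority vote over $x$ duels gives $\mu_{i^*}\le e^{-\Omega(nx)}$ for every odd $x\ge3$.

*Proof.* The arms are $0,\dots,n-1$. The *path operator* proposes each of $i\pm1$ with probability $1/2$ and stays at $i$ if that arm does not exist. Let $u_0=4n$ and $u_1=1$. For $i\ge1$, let the ratios $u_{i+1}/u_i$ cycle through $\frac1{100},\frac1{100},t$, where $t=\frac23\cdot10^4$.

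With a single duel, detailed balance gives $\mu_i\propto u_i$. Since $\sum_{i\ge1}u_i<4$, we get $\mu_0\ge1-1/n$.

Now let $x=2h-1$ with $h\ge2$, and let $C=\binom xh$. By induction, $C\ge3^{h-1}\ge3^{h/2}$. For a utility ratio $w>1$, the odds that the better arm wins the vote are

$$\omega(w)=\frac{\sum_{k\ge h}\binom xkw^k}{\sum_{k<h}\binom xkw^k}.$$

The numerator lies between $w^x$ and $(1+w)^x$. The denominator lies between $Cw^{h-1}$ and $Cw^{h-1}/(1-1/w)$. A chain on a path is reversible, so each full cycle of ratios multiplies $\mu_i$ by

$$\frac{\omega(t)}{\omega(100)^2}\ge C\Big(\frac23\Big)^h\frac{1-1/t}{1.01^{2x}}\ge\Big(\frac{2}{\sqrt3\cdot1.01^4}\Big)^h\ge1.1^h.$$

There are $m=\lfloor(n-2)/3\rfloor$ full cycles, and $\mu_0/\mu_1=\omega(4n)\le(4n+1)^x$. Hence $\mu_0\le(4n+1)^x\,1.1^{-hm}=e^{-\Omega(nx)}$. ∎

## 4 Necessary Number of Duels

In this section, we fix a rule with budget $x$ and bias at most $\kappa\le1/2$ that succeeds on at least one mutation operator. We define

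$$\varphi(\theta)=\ln\frac{A(\theta)}{A(-\theta)},\qquad B=\varphi(\gamma),\qquad\beta=\frac B\gamma,\qquad\Lambda=x\gamma^2+\ln16.$$

The function $\varphi$ is odd and continuous.

### 4.1 Successful rules are almost logistic

We start with some basic bounds.

**Lemma 4.1.** For all real $\theta$,

$$A(\theta)\ge\frac{e^{-x\theta^2}}{16}\qquad\text{and}\qquad\big(A(\theta)-A(-\theta)\big)^2\le e^{x\theta^2}-1.$$

In particular, $A\ge e^{-\Lambda}$ and $|\varphi|\le\Lambda$ on $[-\gamma,\gamma]$. Furthermore, $B\ge L-\ln4$.

*Proof.* Let $G\in[0,1]$ be the acceptance probability given the $x$ outcomes. Let $Z$ be the likelihood ratio of these outcomes under $\theta$ against $-\theta$. Taking expectations under $-\theta$, we have

$$\mathrm E[G]=A(-\theta),\quad \mathrm E[GZ]=A(\theta),\quad \mathrm E[Z]=1,\quad \mathrm E[Z^2]=(2\cosh\theta-1)^x\le e^{x\theta^2}.$$

Cauchy–Schwarz gives $A(\theta)^2\le A(-\theta)e^{x\theta^2}$, and the same holds with $\theta$ and $-\theta$ exchanged. One of $A(\pm\theta)$ is at least $1/4$, so the first inequality follows. The second is Cauchy–Schwarz for $G(Z-1)$.

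Now let $f(i^*)=0$ and $f(i)=-\gamma$ for all other arms. On any mutation operator, detailed balance holds with $\mu_i/\mu_{i^*}=e^{-B}$ for $i\neq i^*$. Success implies $(n-1)e^{-B}\le\varepsilon/(1-\varepsilon)\le2\varepsilon$, so $B\ge L-\ln4$. ∎

Next we show that $\varphi$ is almost linear. A long sawtooth would otherwise accumulate the nonlinearity and draw the chain away from the winner.

**Lemma 4.2.** Suppose that the rule succeeds

- (a) on all operators with floor $q$, where $q\le e^{-4\Lambda}/(16n^2)$, or
- (b) on one-bit mutation.

Then $|\varphi(\theta)-\beta\theta|=O(\Lambda/n)$ for all $|\theta|\le\gamma$.

*Proof.* Fix $a,b\ge0$ with $a+b\le\gamma$, and let

$$D=|\varphi(a+b)-\varphi(a)-\varphi(b)|.$$

We first show that $D=O(\Lambda/n)$.

On a path $0,\dots,n'-1$, put $f(0)=0$ and $f(1)=-\gamma$. Continue with $m=\lfloor(n'-2)/3\rfloor$ *teeth* of three steps each. Either all teeth have fitness increments $(-a,-b,a+b)$, or all have increments $(-a-b,b,a)$. Any remaining arms get fitness $-\gamma$. This instance has gap $\delta$. Define

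$$V_i=\sum_{j=1}^i\varphi(f(j)-f(j-1)).$$

Since $\varphi$ is odd, one of the two tooth patterns increases $V$ by $D$ per tooth, and we choose that one. Then $V_{1+3m}=-B+mD$. By Lemma 4.1, $V_i\ge-3\Lambda$ for all $i$.

*Case (a).* Take $n'=n$. Let $Q$ use the path operator with probability $1-nq$ and the uniform operator with probability $nq$. Then $Q$ has floor $q$, and $Q(i,i+1)\ge1/4$. Therefore

$$e^{V_i}P(i,i+1)=e^{V_{i+1}}P(i+1,i)\ge e^{-4\Lambda}/4.$$

The stationary flows across the cut between $i$ and $i+1$ are equal in both directions. Pairs other than $\{i,i+1\}$ carry a flow of at most $nq$ in each direction, so

$$|\mu_iP(i,i+1)-\mu_{i+1}P(i+1,i)|\le nq.$$

The last two displays show that consecutive values of $\mu_ie^{-V_i}$ differ by at most $4nqe^{4\Lambda}\le1/(4n)$. Summing from $0$ to $1+3m$ gives

$$\tfrac12\le\mu_0\le e^{B-mD}+\tfrac14.$$

Thus $mD\le B+\ln4\le2\Lambda$.

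*Case (b).* By (1), $A(-\infty)=g_0$ and $A(+\infty)=g_x$, and $g_0+g_x\ge1/2$. We use that, if transition matrices converge, then every limit point of their stationary distributions is stationary for the limit matrix.

We claim that $g_0=0$. Give fitness $0$ to the all-zeros string, $-\gamma$ to all other strings of even weight, and $-H$ to all strings of odd weight. Let $H\to\infty$ and suppose that $g_0>0$. If $g_x>0$, the limit chain is irreducible and gives all even strings the same stationary probability. If $g_x=0$, the even strings are transient. In both cases $\limsup\mu_{i^*}\le2/n$, which contradicts success. Hence $g_0=0$ and $g_x\ge1/2$.

Now place the sawtooth on an induced path with $n'=\Omega(n)$ vertices (Theorem 2.3), and give all other strings fitness $-H$. In the limit $H\to\infty$, the chain cannot leave the path. It reaches the path from everywhere, because $A(0)>0$ and $g_x>0$. Since the path is induced, the unique stationary distribution of the limit chain is proportional to $e^{V_i}$ on the path. Success gives $1/2\le e^{B-mD}$, and again $mD\le2\Lambda$.

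In both cases, $D\le\xi:=2\Lambda/m=O(\Lambda/n)$ for all admissible $a,b$. We finish with an interval version of Hyers' doubling argument [8]. Let $\psi(\theta)=\varphi(\theta)-\beta\theta$, and let $|\psi|$ attain its maximum $\Psi$ over $[0,\gamma]$ at $\theta_0$. Since $\psi(\gamma)=0$, we have $|\psi(\gamma-\theta_0)|\ge\Psi-\xi$. For $s=\min\{\theta_0,\gamma-\theta_0\}$, it follows that

$$\Psi\ge|\psi(2s)|\ge2|\psi(s)|-\xi\ge2\Psi-3\xi.$$

So $\Psi\le3\xi$. As $\psi$ is odd, the lemma follows. ∎

### 4.2 Approximating the logistic function

The function $\sigma(\beta\theta)$ has a pole at $\theta=\mathrm i\pi/\beta$. In contrast, the function in (1) grows only slowly away from the real line. This limits how close the two can be.

**Lemma 4.3.** Suppose that $\beta>2$, $B\ge1$, and $|A(t/\beta)-\sigma(t)|\le\eta$ for all real $|t|\le B$. Then

$$\cos(\pi/\beta)^x\le12e^{2\pi^2}\big(\eta+e^{B-B^2}\big).$$

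*Proof.* For real $\theta$ and $|y|<\pi$,

$$|1+e^{\theta+\mathrm iy}|^2=(1+e^\theta)^2-4e^\theta\sin^2(y/2)\ge(1+e^\theta)^2\cos^2(y/2).$$

So (1) extends holomorphically to $|\operatorname{Im}\theta|<\pi$, and $|A(\theta+\mathrm iy)|\le\cos(y/2)^{-x}$. Since $\beta>2$, the function

$$F(z)=e^{-z^2}\big((1+e^z)A(z/\beta)-e^z\big)$$

is holomorphic on the strip $0\le\operatorname{Im}z\le2\pi$. For $z$ in this strip with real part $t$,

$$|F(z)|\le e^{4\pi^2-t^2}(1+2e^t)\cos(\pi/\beta)^{-x}\le4e^{4\pi^2}\cos(\pi/\beta)^{-x}.$$

On the real line, $F(t)=e^{-t^2}(1+e^t)\big(A(t/\beta)-\sigma(t)\big)$. Hence $|F(t)|\le3\eta$ for $|t|\le B$, and $|F(t)|\le2e^{B-B^2}$ otherwise. Finally, $F(\mathrm i\pi)=e^{\pi^2}$ whatever the rule is. Theorem 2.1 gives the claim. ∎

*Proof of the lower bounds in Theorem 3.3.* Let the rule succeed on all operators with floor $q$. For part 3, let it succeed on one-bit mutation and put $q=0$.

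By Lemma 4.1, $\Lambda\ge B\ge L-\ln4$, so $x\gamma^2=\Omega(\ln n)$. If $q>e^{-4\Lambda}/(16n^2)$, then $\ln(1/q)=O(x\gamma^2)$ and we are done. We are also done if $x\gamma^2>\ln^4n$.

Otherwise, Lemma 4.2 gives

$$|\varphi(\theta)-\beta\theta|=O(\ln^4n/n)\qquad\text{for }|\theta|\le\gamma,$$

where $\beta\ge(L-\ln4)/\gamma\to\infty$. We draw two conclusions.

First, at $\theta=1/\beta\le\gamma$ we have $\varphi(\theta)=1+o(1)$, and thus

$$A(\theta)-A(-\theta)=\big(A(\theta)+A(-\theta)\big)\tanh(\varphi(\theta)/2)\ge1/5.$$

Lemma 4.1 yields

$$x\ge\beta^2\ln(26/25). \tag{2}$$

Second, $A(\theta)=\sigma(\varphi(\theta))\big(A(\theta)+A(-\theta)\big)$. So Lemma 4.3 applies with $\eta=\kappa+O(\ln^4n/n)$. We have $e^{B-B^2}\le1/n$ and $-\ln\cos(\pi/\beta)=(1+o(1))\pi^2/(2\beta^2)$. Taking logarithms gives

$$x\ge\frac{2\beta^2}{\pi^2}\big((1-o(1))T-O(1)\big). \tag{3}$$

Use (3) when $T$ exceeds a sufficiently large constant, and (2) otherwise. This shows $x=\Omega(\beta^2T)=\Omega(\delta^{-2}T\ln^2n)$. If $T\to\infty$, then (3) gives the constant in part 2. ∎

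## 5 Sufficient Number of Duels

The following rule matches Lemma 4.3.

**Lemma 5.1.** There is a constant $\lambda_0$ such that, for all $\lambda\ge\lambda_0$ and all even integers $\beta\ge\sqrt\lambda$, some rule with budget at most $\big(2/\pi^2+O(\lambda^{-1/2})\big)\beta^2\lambda$ satisfies

$$A(\theta)=\sigma(\beta\theta)\big(1-\rho(\theta)\big).$$

Here $\rho$ is an even function with $|\rho(\theta)|\le e^{-\lambda-\beta|\theta|}$ for all real $\theta$.

The idea is to choose a correction $\rho$ that equals $1$ at every pole of $\sigma(\beta\theta)$, so that the poles cancel. We build it from binomial generating functions shifted in the imaginary direction. Their coefficients oscillate, which makes $\rho$ small on the real line. The coefficients are also small enough to keep all $g_k$ in $[0,1]$. The full proof is in Appendix A.

*Proof of the upper bounds in Theorem 3.3.* We give three rules.

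*Majority vote, for $q>0$.* Let $x$ be the least odd integer with $x\ge\ln(2/(q\varepsilon))/(2\delta^2)$. Since $\varepsilon\ge q$, we have $x=O(\delta^{-2}\ln(1/q))$. By Hoeffding's inequality, $i^*$ loses a vote with probability at most $q\varepsilon/2$. From any other arm, the chain moves to $i^*$ with probability at least $q/2$. Balancing the flows into and out of $i^*$ gives $1-\mu_{i^*}\le\varepsilon$. This is the boosting of [4], with $q$ in place of $1/n$.

The other two rules succeed on every mutation operator. Let $\beta$ be the least even integer with $\beta\gamma\ge L+2$, and let $\lambda=\max\{\lambda_0,T\}$. Then $\beta=(1+o(1))L/\gamma$ and $\beta^2\ge\lambda$. The rule of Lemma 5.1 has budget $O(\delta^{-2}T\ln^2n)$. If $T\to\infty$, its budget is at most $(2/\pi^2+o(1))L^2T/\gamma^2$.

*The biased rule, for $\kappa\ge1/n$.* We use the rule of Lemma 5.1 unchanged. Its bias is $\sup|\rho|\le e^{-\lambda}\le\kappa$. Since $\rho$ is even, $A(\theta)/A(-\theta)=e^{\beta\theta}$. Detailed balance gives $\mu_i\propto e^{\beta f(i)}$, and hence $1-\mu_{i^*}\le ne^{-\beta\gamma}\le\varepsilon$.

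*The fair rule, for $\kappa<1/n$.* We run the rule of Lemma 5.1 after assigning the two roles to the two arms by a fair coin, and keep the arm that prevails. This rule is fair, has the same budget, and accepts with probability

$$\tilde A(\theta)=\frac{A(\theta)+1-A(-\theta)}2=\sigma(\beta\theta)\Big(1+\frac{e^{-\beta\theta}-1}{2}\,\rho(\theta)\Big).$$

As $\lambda\ge\ln n$, the last factor lies in $[1-1/n,\,1+1/n]$.

We compare with the chain that has acceptance probability $\sigma(\beta\theta)$, whose stationary distribution is proportional to $e^{\beta f(i)}$. This is a standard entrywise perturbation argument (compare [10]). Each spanning tree has $n-1$ edges, so by Theorem 2.2,

$$\frac{\mu_i}{\mu_{i^*}}\le\Big(\frac{n+1}{n-1}\Big)^{n-1}e^{-\beta\gamma}\le e^{2-\beta\gamma}\le\frac\varepsilon n\qquad\text{for }i\ne i^*.$$

Summing over $i$ gives $1-\mu_{i^*}\le\varepsilon$. ∎

## 6 Conclusion

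We asked how far boosting by repeated duels extends from unstructured to structured search spaces. With uniform challengers, it is enough that the Condorcet winner rarely loses. With local challengers, the rule must also weigh small and large fitness differences consistently, to a precision of about $1/n$. Majority vote over three or more duels does not do this. The best fair rule with a fixed budget does, and it needs a factor of $\Theta(\log^2n)$ more duels.

For $q>0$, our lower bound concerns the worst operator with floor $q$. Standard bit mutation on $\{0,1\}^d$ has floor $d^{-d}$, so $O(\delta^{-2}d\log d)$ duels suffice for it. We leave open whether this is tight for that particular operator.

## References

[1] V. Anantharam and P. Tsoucas. A proof of the Markov chain tree theorem. *Statistics & Probability Letters* 8, 1989.

[2] R. C. Ball, J. Branke and S. Meisel. Optimal sampling for simulated annealing under noise. *INFORMS Journal on Computing* 30, 2018.

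[3] A. A. Barker. Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. *Australian Journal of Physics* 18, 1965.

[4] J. Brandt, B. Hammer, T. Kötzing and J. Sander. Analysis of search heuristics in the multi-armed bandit setting. *GECCO Companion*, 2026. arXiv:2604.08109.

[5] A. A. Evdokimov. Maximal length of a chain in a unit $n$-dimensional cube. *Matematicheskie Zametki* 6, 1969.

[6] D. Fotakis, A. Kalavasis and C. Tzamos. Perfect sampling from pairwise comparisons. *NeurIPS*, 2022. arXiv:2211.12868.

[7] I. Hamilton, N. Tawn and D. Firth. The many routes to the ubiquitous Bradley-Terry model. arXiv:2312.13619, 2023.

[8] D. H. Hyers. On the stability of the linear functional equation. *Proceedings of the National Academy of Sciences* 27, 1941.

[9] Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability* 15, 2005.

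[10] C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik* 65, 1993.

[11] C. Qian, C. Bian, Y. Yu, K. Tang and X. Yao. Analysis of noisy evolutionary optimization when sampling fails. *Algorithmica* 83, 2021.

[12] P. C. Schuur. Classification of acceptance criteria for the simulated annealing algorithm. *Mathematics of Operations Research* 22, 1997.

[13] A. Wald. *Sequential Analysis*. Wiley, 1947.

## A Construction of the Optimal Rule

### A.1 Preliminaries

For a positive integer $N$, write

$$c_N(\theta)=\cosh(\theta/2)^{2N}=\sum_{k\in\mathbb Z}b_N(k)e^{k\theta},\qquad b_N(k)=4^{-N}\binom{2N}{N+k}.$$

We regard such finite sums as Laurent polynomials in $w=e^\theta$. By (1), the acceptance probabilities of rules with budget $2N$ are exactly the functions

$$A(\theta)=\frac{\sum_kv(k)e^{k\theta}}{c_N(\theta)}\qquad\text{with }0\le v(k)\le b_N(k)\text{ for all }k. \tag{4}$$

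The sequence $b_N$ is even, is nonincreasing in $|k|$, and satisfies $b_N(0)\ge1/(2\sqrt N)$. For $1\le k\le N$, the ratio $b_N(k)/b_N(k-1)=1-(2k-1)/(N+k)$ decreases in $k$. Multiplying these ratios gives, for $k\ge0$ and $0\le a\le N$,

$$b_N(k+a)\le e^{-a^2/(2N)}b_N(k),\qquad b_N(a)\ge(1-a^2/N)\,b_N(0). \tag{5}$$

### A.2 Proof of Lemma 5.1

Put

$$s=\sin^2(\pi/\beta),\qquad M=\lceil\lambda/s\rceil,\qquad K=\beta^2\lceil\sqrt\lambda\rceil,\qquad N=M+K.$$

Since $\beta^2\ge\lambda$, the budget $2N$ is $\big(2/\pi^2+O(\lambda^{-1/2})\big)\beta^2\lambda$. For $\lambda_0$ large enough,

$$M\ge2\beta^2,\qquad K\ge18\beta^2,\qquad N\le\beta^2\lambda/2.$$

**Step 1: Interpolation at the poles.** Let $j$ range over the odd integers with $|j|<\beta$, and put

$$t_j=\frac{j\pi}\beta,\qquad\tau_j=t_j+\operatorname{sgn}(j)\frac\pi\beta.$$

The numbers $e^{\mathrm it_j}$ are the $\beta$ roots of $1+w^\beta$, and $2\pi/\beta\le|\tau_j|\le\pi$. Define

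$$\ell_j(\theta)=\frac1\beta\sum_{h=0}^{\beta-1}e^{h(\theta-\mathrm it_j)},\qquad a_j=\frac{\cos(t_j/2)^{2N}}{\cos(\pi/(2\beta))^{2M}},$$

$$R_0(\theta)=\sum_ja_j\,\ell_j(\theta)\,c_M(\theta-\mathrm i\tau_j),\qquad R(\theta)=\frac{R_0(\theta)+R_0(-\theta)}2=\sum_kr(k)e^{k\theta}.$$

The terms for $j$ and $-j$ have conjugate coefficients, so $r$ is real. It is even by construction. Since $\ell_j(\mathrm it_{j'})$ is $1$ for $j=j'$ and $0$ otherwise,

$$R(\mathrm it_j)=c_N(\mathrm it_j)\qquad\text{for all }j. \tag{6}$$

Let $S=\sum_ja_j$ and $y=\cos(\pi/(2\beta))^{2N}$. The bound $\cos u\le e^{-u^2/2}$ on $[0,\pi/2]$ gives $y\le1/2$. Concavity of $\ln\cos$ gives $\cos(t_j/2)^{2N}\le y^{|j|}$, and these terms sum to at most $2y/(1-y^2)\le3y$. Hence

$$S\le3\cos(\pi/(2\beta))^{2K}\le3e^{-2\sqrt\lambda}. \tag{7}$$

**Step 2: The correction is small on the real line.** Let $\rho=R/c_N$, which is even. For real $\theta$, put $H=\cosh^2(\theta/2)\ge1$. We have $|\ell_j(\pm\theta)|\le e^{\beta|\theta|}$ and

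$$|c_M(\pm\theta-\mathrm i\tau_j)|=\big(H-\sin^2(\tau_j/2)\big)^M\le(H-s)^M.$$

Using $Ms\ge\lambda$ and then $1/H\ge1-\ln H$, we obtain

$$|\rho(\theta)|\le Se^{\beta|\theta|}e^{-\lambda/H}H^{-K}\le Se^{\beta|\theta|-\lambda}H^{-(K-\lambda)}.$$

For $k\ge1$ we have $\cosh(ku)\le\cosh(u)^{k^2}$, as one sees by comparing logarithmic derivatives. With $k=4\beta$ and $K-\lambda\ge8\beta^2$, this gives

$$H^{K-\lambda}\ge\cosh(2\beta\theta)\ge e^{2\beta|\theta|}/2.$$

Since $2S\le1$ by (7), we conclude that $|\rho(\theta)|\le e^{-\lambda-\beta|\theta|}$.

**Step 3: The correction has small coefficients.** Fix $k\in\mathbb Z$ and let $k'=\max\{|k|-\beta,0\}$. The coefficient of $e^{k\theta}$ in $\ell_j(\theta)c_M(\theta-\mathrm i\tau_j)$ has modulus at most

$$\frac1\beta\sum_{h=0}^{\beta-1}b_M(k-h)\le b_M(k').$$

The same bound holds for $-k$, so $|r(k)|\le S\,b_M(k')$.

Since $c_N=c_Kc_M$ and $|k|+\beta\le k'+2\beta$,

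$$b_N(|k|+\beta)\ge b_N(k'+2\beta)\ge\sum_{l=2\beta}^{3\beta}b_K(l)\,b_M(k'+2\beta-l).$$

By (5) and $K\ge18\beta^2$, each $b_K(l)$ in this sum is at least $1/(4\sqrt K)$. The argument of $b_M$ has absolute value at most $\max\{k',\beta\}$, and $b_M(\beta)\ge b_M(0)/2$ by (5). So each second factor is at least $b_M(k')/2$. Therefore

$$|r(k)|\le\frac{8S\sqrt K}{\beta}\,b_N(|k|+\beta).$$

By (7), the prefactor is $O(\lambda^{1/4}e^{-2\sqrt\lambda})$. It is at most $\alpha:=1/(6\lambda)$ for $\lambda_0$ large enough. Also $e^{-\beta^2/(2N)}\le e^{-1/\lambda}\le1-3\alpha$. Writing $b=b_N$ and using (5), we have for all $k\le0$

$$|r(k)|\le\alpha\,b(k-\beta),\qquad b(k-\beta)\le(1-3\alpha)\,b(k). \tag{8}$$

**Step 4: The result is a rule.** By (6), the Laurent polynomial $c_N-R$ vanishes at all roots of $1+w^\beta$, and these roots are simple. Hence

$$W(\theta)=\sigma(\beta\theta)\big(c_N(\theta)-R(\theta)\big)=\frac{w^\beta(c_N-R)}{1+w^\beta}$$

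is a Laurent polynomial with real coefficients $v(k)$. Since $W/c_N=\sigma(\beta\theta)(1-\rho)$, it remains to check the condition in (4).

Let $\tilde b=b-r$. Comparing coefficients gives $v(k)+v(k-\beta)=\tilde b(k-\beta)$, and so

$$v(k)=\tilde b(k-\beta)-\tilde b(k-2\beta)+\tilde b(k-3\beta)-\cdots,$$

with finitely many nonzero terms. Let $k\le0$. By (8), $\tilde b(k)$ lies between $(1-\alpha)b(k)$ and $(1+\alpha)b(k)$, and

$$0\le\tilde b(k-\beta)\le(1+\alpha)(1-3\alpha)b(k)\le(1-2\alpha)b(k)\le\tilde b(k).$$

The terms of the alternating sum are thus nonnegative and nonincreasing. It follows that

$$v(k)\ge\tilde b(k-\beta)-\tilde b(k-2\beta)\ge\alpha\,b(k-\beta)\ge|r(k)|$$

and

$$v(k)+|r(k)|\le(1+2\alpha)\,b(k-\beta)\le b(k).$$

In particular, $0\le v(k)\le b(k)$.

Finally, $W(\theta)+W(-\theta)=c_N(\theta)-R(\theta)$ gives $v(-k)=b(k)-r(k)-v(k)$. By the last two displays, this also lies in $[0,b(k)]$. So (4) holds for all $k\in\mathbb Z$.

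Explicitly, the rule plays $2N$ duels and, if the challenger wins $N+k$ of them, accepts with probability $v(k)/b(k)$. ∎
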